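# Undecidability of Ergodicity for Scalar Linear Autoregressions With Two Markov Regimes, and Limits on Recursive Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The theory of recursive estimation for autoregressive (AR) models with Markov regime assumes geometric ergodicity. We show that no algorithm can decide this assumption for scalar linear Gaussian models with rational coefficients, two regimes, and a fixed (very large) order. The transition matrix may be any fixed positive rational one, and the first regime any fixed rational AR(1) with nonzero coefficient. With a larger fixed number of regimes, the problem is undecidable at order four, even when every regime is stable. After a nonlinear modification on a compact set, these models have one unknown parameter, and it is undecidable whether recursive maximum likelihood converges to it or no consistent estimator exists. In the ergodic case, the Fisher information is positive but has no computable lower bound.**

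***Index Terms*—Geometric ergodicity, Markov regime, matrix mortality, recursive estimation, undecidability.**

## I. Introduction

Autoregressions whose coefficients are selected by a hidden Markov chain are standard in econometrics and signal processing. Krishnamurthy and Yin [1] analyzed the recursive maximum-likelihood estimation (RMLE) algorithm for these models. Their standing condition C1) requires a positive transition matrix and geometric ergodicity of the joint chain of regimes and observations. In [1, Remark 2.2] they note that ergodicity is hard to verify, and they quote sufficient conditions of Yao and Attali [2]. We ask whether such conditions can be sharpened into an exact test, and whether the resulting asymptotic variance can be bounded effectively.

For linear regimes, stationarity is governed by the top Lyapunov exponent of a product of companion matrices [3], [4]. Mean-square stability is a stronger property, and it has an exact spectral test [5]. For *general* matrices, Paterson [6] proved that mortality, meaning the existence of a zero product, is undecidable. Tsitsiklis and Blondel [7] used mortality to show that the Lyapunov exponent of a pair of matrices cannot be approximated. Mortality is now known to be undecidable for two $15\times15$ matrices [8] and for large families of $2\times2$ matrices [9]. Reachability for scalar recurrences scheduled by an automaton is studied in [10], and undecidability of stationarity for nonlinear Hawkes processes is proved in [11].

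The matrix results apply to vector autoregressions, but not to the scalar model of [1]. One can factor a matrix into companion matrices, but a positive transition matrix lets the factors occur in any order, and an unintended product may vanish. With two regimes, moreover, the only freedom at each step is a single rank-one correction. The regimes receive no feedback from the observations, so the intended order must be enforced by the linear recurrence itself.

Our contributions are the following.

1) In Section III, we prove that C1) is undecidable for scalar linear models with two regimes and a fixed order. This holds even when the regime is chosen by a fair coin and the first regime is $Y_n=Y_{n-1}/2+e_n$. Two is the least possible number of regimes. In particular, mortality is undecidable for two companion matrices.

2) In Section IV, we prove undecidability at order four with all regimes stable. The number of regimes is a larger constant, and the positive transition matrix is part of the input.

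3) In Section V, we modify these models on a compact set. Convergence of the RMLE algorithm then becomes undecidable, and its optimal asymptotic variance is not bounded by any computable function of the size of the model's description.

## II. Problem Formulation

### A. Signal Model

Let $\{X_n\}$ be a Markov chain on $\{1,\dots,r\}$ whose transition matrix $A$ has positive entries. Let $\{e_n\}$ be independent standard normal variables, independent of $\{X_n\}$. With $V_n=(Y_n,\dots,Y_{n-d+1})'$, the model is
$$Y_n=b_{X_n}'V_{n-1}+e_n. \tag{1}$$
Condition C1) states that $\{(X_n,Y_n,\dots,Y_{n-d})\}$ is geometrically ergodic. We call the model *explosive* if $|Y_n|\to\infty$ with probability one (w.p. 1) from every initial state. In that case C1) fails. A regime is *stable* if its characteristic roots lie inside the unit circle. Vectors carry the maximum norm, and matrices the induced norm.

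Throughout, $d\ge2$, the data $A,b_1,\dots,b_r$ are rational, and
$$b_1=(a,0,\dots,0)',\qquad a\ne0 .$$
For a given sequence of regimes, $y_n$ denotes the solution of (1) without noise, started from $y_n=a^n$, $n\le0$. Its *window* at time $n$ is $(y_n,\dots,y_{n-d+1})'$. After $d-1$ consecutive uses of regime 1, any window becomes a multiple of the initial one. Let $T$ be the first time at which $X_1,X_2,\dots$ completes such a run, given $X_0=1$.

*Lemma 2.1:*

a) If $y_n=0$ for some regime sequence and some $n$, then the chain in C1) is uniformly ergodic. This remains true if a bounded measurable function of $(X_n,V_{n-1})$ is added to (1).

b) If $y_n\neq0$ for all regime sequences and all $n$, and $E\log|y_T|>0$, then (1) is explosive.

*Proof:* a) Place $d-1$ uses of regime 1 before and after a sequence that gives $y_n=0$. The resulting product of companion matrices is zero. From any state, with probability bounded below, the regimes follow this sequence and the noises stay in $[-1,1]$. The vector $V$ then lies in a fixed bounded set. After $d+1$ more steps, the chain has a density bounded below on $\{1\}\times[0,1]^{d+1}$. This is Doeblin's condition.

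b) Let $Q$ be a common denominator of the coefficients and the initial window. Then $Q^{n+1}y_n$ is a nonzero integer. Since $|y_n|$ grows at most exponentially,
$$\big|\log|y_n|\big|\le Cn,\qquad n\ge1, \tag{2}$$
with $C$ computable from the coefficients.

Cut time into successive cycles, each ending as in the definition of $T$. From the second cycle on, the lengths and the factors by which $y$ is multiplied are independent copies of $(T,y_T)$, and $T$ has exponential tails. By (2) and the strong law,
$$n^{-1}\log|y_n|\to\lambda=E\log|y_T|/ET>0\quad\text{w.p. 1.}$$

Given the regimes, $V_d$ is Gaussian with nonsingular covariance. Start the noiseless solution at time $d$ instead of time $0$. By the Cauchy–Schwarz inequality, the conditional standard deviation of $Y_n$ is at least a constant times $|y_n|$. The conditional probabilities of $\{|Y_n|\le e^{\lambda n/2}\}$ are therefore summable, and the Borel–Cantelli lemma applies. □

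### B. The Correspondence Problem

Let $\Sigma=\{1,\dots,6\}$. An *instance* consists of words $\alpha_\sigma,\beta_\sigma$ over $\{1,2\}$, for $\sigma\in\Sigma\cup\{0\}$. It is *solvable* if $\alpha_0\alpha_w=\beta_0\beta_w$ for some $w\in\Sigma^*$, where $\alpha_w$ and $\beta_w$ denote concatenations. Solvability is undecidable [12]; see [13, Sec. 2.10] for this form with a distinguished first pair.

We use an encoding of the kind introduced in [6]. Fix an integer $p\ge2$, and let $[\alpha]$ be $p$ times the number whose base-$(p+1)$ digits are $\alpha$. Put
$$x_w=\begin{pmatrix}1\\ [\alpha_0\alpha_w]\\ [\beta_0\beta_w]\end{pmatrix},\qquad
N_\sigma=\begin{pmatrix}1&0&0\\ [\alpha_\sigma]&(p+1)^{|\alpha_\sigma|}&0\\ [\beta_\sigma]&0&(p+1)^{|\beta_\sigma|}\end{pmatrix}.$$
Then $x_{w\sigma}=N_\sigma x_w$, each $N_\sigma$ is invertible, and
$$N_\sigma\equiv I,\qquad x_w\equiv(1,0,0)'\pmod p. \tag{3}$$
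The instance is solvable if and only if the integer $F(w)=(0,1,-1)x_w$ vanishes for some $w$.

## III. Two Regimes

We encode $w$ in the waiting times between uses of regime 2. The coefficients contain a large term that cancels exactly as long as the waiting times follow the code. Most of the proof shows that departures from the code cannot produce a spurious zero. In this section $p=2$.

### A. Preliminaries

Multiplying every lag-$i$ coefficient by $a^i$ multiplies $y_n$ by $a^n$. We may therefore take $a=1$ until the proof of Theorem 3.6. Regime 1 is then $y_n=y_{n-1}$. Regime 2 will be
$$y_n=cy_{n-1}+\sum_{k=1}^{d-1}g(k)(y_{n-k}-y_{n-k-1}),\qquad 0<c<1 .$$
Set $g(k)=0$ for $k\ge d$.

Let $t_1<t_2<\cdots$ be the times at which regime 2 is used, called *updates*. Put $v_0=1$, $v_j=y_{t_j}$, and $z_j=v_j-v_{j-1}$. Then
$$v_j=cv_{j-1}+\sum_{1\le l<j}g(t_j-t_l)z_l . \tag{4}$$
A *schedule* with $j\ge1$ updates is the list of its $j-1$ gaps $t_{l+1}-t_l$, each smaller than $d$. Its *gain* is $v_j$. A gap of $d$ or more makes the window constant, so every $y_n$ is a product of gains. For a schedule with $j$ updates, write $\tau_i=t_j-t_{j-i}$ for $0\le i<j$.

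*Lemma 3.1:* A schedule and its reversal have the same gain $G$. Cut the schedule at a gap $k$, leaving $j$ updates on the left and $m$ on the right. Let tildes refer to the reversal of the right part, taken as a schedule of its own. Then
$$G=v_j\tilde v_m+\frac1{c-1}\sum_{i,i'}g(k+\tau_i+\tilde\tau_{i'})\,z_{j-i}\tilde z_{m-i'} . \tag{5}$$

*Proof:* Put $h=c-1+g$. By (4), $z_j=c-1+\sum_{l<j}h(t_j-t_l)z_l$. Give each nonempty increasing chain of updates a weight equal to $c-1$ times the product of $h$ over its consecutive time differences. Then $z_j$ is the total weight of the chains ending at $j$. Hence $G-1$ is the total weight of all chains, which is invariant under reversal.

The chains to the left of the cut contribute $v_j-1$, and those to the right contribute $\tilde v_m-1$. The chains crossing it contribute the last term of (5) with $h$ in place of $g$. The difference $h-g=c-1$ accounts for $(v_j-1)(\tilde v_m-1)$. Adding these terms gives (5). □

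### B. Legal Schedules

Consider the directed graph consisting of:

- a *stem* of 31 edges from a source to a hub;
- for each $\sigma\in\Sigma$, a separate loop of 30 edges through the hub;
- one edge from the hub to a sink.

Assign distinct powers $\rho_{\mathsf e}$ of 13 to the edges. Fix an integer $L>12\max\rho_{\mathsf e}$, and put
$$k_{\mathsf e}=L+\rho_{\mathsf e},\qquad d=13L,\qquad \langle k\rangle=\lfloor k/L\rfloor .$$
The order $d$ does not depend on the instance. A sum $k$ of $i\le12$ edge lengths $k_{\mathsf e}$ has $\langle k\rangle=i$ and determines the multiset of edges. A sum of 13 or more exceeds $d$.

Call $k\in\{1,\dots,d-1\}$ *special* if it is the total length of a walk with at most 12 edges, and *free* otherwise. Such a walk repeats no vertex, so a special $k$ determines its walk. Let $k_*$ be the length of the first edge of the stem. Both $1$ and $2k_*$ are free.

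A schedule is *legal* if its gaps are the edge lengths of a walk, possibly empty, that starts at the source. It is *complete* if the walk ends at the sink. The loops traversed then spell a word $w$.

We next prescribe target values $\omega_j$ along legal schedules. Choose a rational $\mu>0$ with $\mu\|N_\sigma\|<1$ for all $\sigma$ and $\mu|x_\emptyset|\le1/4$. The *group* of a vector $x\in\mathbb R^3$ is the list
$$1+x_1,\ 1-x_1,\ 1+x_2,\ 1-x_2,\ 1+x_3,\ 1-x_3 .$$
(Shifting by a constant to obtain positivity is in the spirit of [14].) Set $\omega_0=\omega_1=\omega_2=1$. The remaining 30 updates of the stem carry the groups of $\mu x_\emptyset,\dots,\mu^5x_\emptyset$.

Suppose the walk is at the hub and the last group is that of $x$. Then loop $\sigma$ carries the groups of $\mu N_\sigma x,\dots,\mu^5N_\sigma x$, and the edge to the sink carries $x_2-x_3$.

Thus $\omega_j\in[3/4,5/4]$ except at the sink, where $\omega_j=\mu^{5(|w|+1)}F(w)\in[-1/2,1/2]$. For $c\le1/10$, it follows that
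$$\xi_j\overset{\rm def}{=}\frac{\omega_{j-1}-c\,\omega_j}{1-c}\in[1/2,2].$$

*Lemma 3.2:* One can compute rationals $0<\kappa\le1$ and $0<c\le10^{-8}\kappa$, and rational sequences $\Gamma,g_0$ vanishing for $k\ge d$, with the following properties.

a) $\Gamma(k_*)=g_0(k_*)=0$, and $\Gamma(k_{\mathsf e})=-1$ for every other edge.

b) $\kappa\le\Gamma(k)\le4$ for all other special $k$, and $\Gamma(k)=100$ for free $k$.

c) Put $\gamma(k)=c^{\langle k\rangle}\Gamma(k)$. For every $\Lambda$, the choice $g=\Lambda\gamma+g_0$ gives, along every legal schedule,
$$v_j=c^j\omega_j,\qquad z_j=-(1-c)c^{j-1}\xi_j . \tag{6}$$

*Proof:* Put $\Gamma=100$ and $g_0=0$ at free distances, and $\Gamma(k_*)=g_0(k_*)=0$. Then (6) holds for $j=1,2$.

Let the edge $\mathsf e$ lead to update $j\ge3$. We assign values $\Gamma_{\mathsf e,i}$ and $g_{\mathsf e,i}$ to the lengths of all walks that have $i\le12$ edges and end with $\mathsf e$. These assignments do not conflict, because a special distance determines $(\mathsf e,i)$. By (4) and induction, it suffices to have $\Gamma_{\mathsf e,1}=-1$ and
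$$\xi_{j-1}=\sum_{i\ge2}\Gamma_{\mathsf e,i}\,\xi_{j-i},\qquad
\omega_j-\omega_{j-1}=-(1-c)\sum_{i\ge1}g_{\mathsf e,i}\,c^{-i-1}\xi_{j-i}, \tag{7}$$
where $i\le\min(12,j-1)$.

On the stem, the $\xi$'s are fixed numbers in $[1/2,2]$. The first equation is solved by equal weights in $[1/44,4]$, and the second by using $g_{\mathsf e,1}$ alone.

Off the stem, let $x$ be the vector of the last group at the most recent departure from the hub. The five groups before that departure are those of $\mu^{-4}x,\dots,x$, whatever the earlier history. Hence $\omega_j,\dots,\omega_{j-13}$ are affine functions of $x$ that depend only on $\mathsf e$. We solve (7) identically in $x$.

Regard the $\xi_{j-i}$ as points in the three-dimensional space of affine functions with constant term 1. At $c=0$ we have $\xi_{j-1}=\omega_{j-2}$, and $\xi_{j-2},\dots,\xi_{j-12}$ are the eleven targets preceding it. They include the whole group preceding the group of $\omega_{j-2}$. That group is the vertex set of a nondegenerate octahedron, since the $N_\sigma$ are invertible. The point $\omega_{j-2}$ lies in its interior, since $\mu<1$ and $\mu\|N_\sigma\|<1$.

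For all small $c$, the convex hull of $\xi_{j-2},\dots,\xi_{j-12}$ therefore contains a ball of fixed radius about $\xi_{j-1}$. So, for a fixed $t>0$, the point $\xi_{j-1}$ equals $t$ times the average of the eleven points plus $1-t$ times a point of their hull. This solves the first equation with weights in $[t/11,1]$. The eleven points span all affine functions of $x$, so the second equation is solvable too.

The lower bound on the weights does not depend on $c$, so we can take $c\le10^{-8}\kappa$. For rational $\kappa$ and $c$, the requirements form a rational linear system of equations and inequalities. Enumeration therefore finds a solution. □

### C. Departures From the Code

Fix the data of Lemma 3.2. The constants in $O(\cdot)$ below are computable from these data, and they depend neither on $\Lambda$ nor on the schedule. For any schedule with $j$ updates, define
$$C_j(k)=\sum_i\gamma(k+\tau_i)z_{j-i},\qquad S_j=|v_j|+\sum_{i:\,\tau_i<d}|z_{j-i}| .$$
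For a legal schedule, $\langle k+\tau_i\rangle\ge\langle k\rangle+i$ and $|z_{j-i}|\le4c^{-i}|z_j|$. With $K=5200$, this gives, for all $k\ge1$,
$$\sum_{i\le12}c^{\langle k+\tau_i\rangle}|z_{j-i}|\le52c^{\langle k\rangle}|z_j|,\qquad |C_j(k)|\le Kc^{\langle k\rangle}|z_j|,\qquad S_j=O(|z_j|). \tag{8}$$
Let $B$ denote the sum in (5) with $\gamma$ in place of $g$.

*Lemma 3.3:* Consider a legal schedule with $j$ updates, and a gap $k<d$ that does not extend it legally. Then
$$|C_j(k)|\ge\frac\kappa{16}c^{\langle k\rangle}|z_j| . \tag{9}$$
If $j\ge2$ and the tilded schedule is also legal, then $B\ge\frac\kappa{16}c^{\langle k\rangle}|z_j\tilde z_m|$.

*Proof:* For $j=1$ we have $k\ne k_*$, so $|\Gamma(k)|\ge\kappa$ and (9) holds. For $j\ge2$, (9) is the case $m=1$ of the second assertion.

By (6), $B=(1-c)^2c^{j+m-2+\langle k\rangle}B_0$, where
$$B_0=\sum_{i,i'}c^{n(i,i')}\,\Gamma(k+\tau_i+\tilde\tau_{i'})\,\xi_{j-i}\tilde\xi_{m-i'}$$
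and $n(i,i')=\langle k+\tau_i+\tilde\tau_{i'}\rangle-\langle k\rangle-i-i'\ge0$. It suffices to show $B_0\ge\kappa/4$.

A negative term requires a distance below $2L$, and hence $i+i'\le1$. The negative terms thus total at least $-12$. A term at a free distance with $n(i,i')=0$ is at least $25$. There are three cases.

1) If $k$ is free, the term $(0,0)$ is at least 25.

2) If $k$ is the length of a walk with at least two edges, no term is negative, and the term $(0,0)$ is at least $\kappa/4$.

3) Let $k=k_{\mathsf e}$, and let $\mathsf e'$ be the last edge of the legal walk. If $k+\tau_1$ is free, the term $(1,0)$ is at least 25. Otherwise $\mathsf e$ and $\mathsf e'$ form a walk. By hypothesis $\mathsf e$ cannot follow $\mathsf e'$, so it precedes $\mathsf e'$. Then $\mathsf e'$ does not leave the source, and the legal walk has an edge $\mathsf e''$ before $\mathsf e'$. The edges $\mathsf e$ and $\mathsf e''$ end at the same vertex, so no three-edge walk has the multiset $\{\mathsf e,\mathsf e',\mathsf e''\}$. Hence $k+\tau_2$ is free, and the term $(2,0)$ is at least 25. □

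The gap $k_*$ needs separate treatment because $g(k_*)=0$. Let $z_j^*$ be the value that $z_{j+1}$ would take if the next gap were $k_*$. Put $\delta=\kappa/1000$, so that $2Kc\le\delta$.

*Lemma 3.4:* For all $\Lambda$ above a computable bound, every schedule with $j$ updates has $|z_j|\ge c^j$. If it is not legal, it also satisfies:

E1) $S_j\le10|z_j|$;

E2) $|C_j(k)-\gamma(k)z_j|\le\delta c^{\langle k\rangle}|z_j|$ for all $k\ge1$;

E3) $z_j^*/z_j\le-1/2$ and $S_j\le8|z_j^*|$.

*Proof:* For legal schedules, $|z_j|\ge c^j$ follows from (6). For the others we use induction on $j$. Appending a gap $k$ gives, by (4),
$$\begin{aligned}
z_{j+1}&=\Lambda C_j(k)+O(S_j),\\
S_{j+1}&\le S_j+2|z_{j+1}|,\\
C_{j+1}(k')&=\gamma(k')z_{j+1}+C_j(k+k'),\\
z_{j+1}^*&=-(1-c)z_{j+1}+\Lambda C_j(k+k_*)+O(S_j).
\end{aligned}\tag{10}$$
Suppose the extended schedule is not legal.

*Case 1: The shorter schedule is legal, or $k\ne k_*$.* Then (9) and the last two bounds in (8) hold. For a legal schedule they were proved above, and otherwise they follow from E1), E2), and $\kappa\le|\Gamma(k)|$, $|\Gamma|\le100$. Consequently
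$$z_{j+1}=\Lambda C_j(k)\,(1+O(1/\Lambda)),\qquad S_j=O(|z_{j+1}|/\Lambda).$$
For large $\Lambda$, (10) gives $S_{j+1}\le3|z_{j+1}|$ and E2). Since $\langle k+k_*\rangle\ge\langle k\rangle+1$, it also gives
$$z_{j+1}^*/z_{j+1}\le-(1-c)+16Kc/\kappa+O(1/\Lambda)\le-1/2 .$$
Conditions E1) and E3) follow.

*Case 2: The shorter schedule is not legal, and $k=k_*$.* Now $z_{j+1}=z_j^*$. By E3), $|z_j|\le2|z_{j+1}|$ and $S_{j+1}\le10|z_{j+1}|$. Also
$$|C_j(k_*+k')|\le Kc^{\langle k'\rangle+1}|z_j|\le\delta c^{\langle k'\rangle}|z_{j+1}|,$$
which gives E2).

Since $2k_*$ is free, E2) at step $j$ gives $C_j(2k_*)/z_j\ge99c^2$. By E1), for large $\Lambda$ the term $\Lambda C_j(2k_*)+O(S_j)$ in (10) has the sign of $z_j$ and modulus at least $S_j$. The term $-(1-c)z_{j+1}$ has the same sign. Thus $z^*_{j+1}$ is opposite in sign to $z_{j+1}$, and
$$|z_{j+1}^*|\ge|z_{j+1}|/2+S_j\ge S_{j+1}/4 .$$
This proves E3).

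In both cases $|z_{j+1}|\ge|z_j|/2\ge c^{j+1}$. The conditions imposed on $\Lambda$ do not depend on $j$. □

*Lemma 3.5:* For all $\Lambda$ above a computable bound, the following holds. If neither a schedule with $N$ updates nor its reversal is legal, then $|G|\ge c^N$.

*Proof:* Cut at the gap $k$ that follows the longest legal prefix. We claim that
$$|B|\ge\frac\kappa{100}c^{\langle k\rangle}|z_j\tilde z_m| . \tag{11}$$

Suppose first that the tilded schedule is legal. If $j\ge2$, Lemma 3.3 gives (11). If $j=1$, then $B=z_1\tilde C_m(k)$. The gap $k$ does not extend the tilded schedule legally, because the full reversal is not legal. So (9), applied to the tilded schedule, gives (11).

Suppose next that the tilded schedule is not legal. We have $B=\sum_{i\le12}z_{j-i}\tilde C_m(k+\tau_i)$. By E2) and (8),
$$|B-\tilde z_mC_j(k)|\le52\,\delta c^{\langle k\rangle}|z_j\tilde z_m| .$$
Now (9) gives (11), since $1/16-52/1000>1/100$.

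In all cases $S_j=O(|z_j|)$ and $\tilde S_m=O(|\tilde z_m|)$. By (5),
$$G=\Lambda B/(c-1)+O(|z_j\tilde z_m|).$$
For large $\Lambda$, (11) yields $|G|\ge|z_j\tilde z_m|\ge c^N$. □

### D. Undecidability

*Theorem 3.6:* There is an absolute constant $d$ with the following property. Fix a positive rational $2\times2$ transition matrix $A$ and a rational $a\ne0$. From each instance one can compute $b_2\in\mathbb Q^d$ such that (1) is uniformly ergodic if the instance is solvable, and explosive otherwise. Hence C1) is undecidable with $b_2$ as the only input.

*Proof:* Use the coefficients above, rescaled by the powers of $a$. A complete schedule with $N$ updates has gain $c^N\mu^{5(|w|+1)}F(w)$. If the instance is solvable, some gain is zero, and Lemma 2.1 a) applies.

Suppose it is unsolvable. Then every schedule with $N$ updates has $|G|\ge(c\mu)^N$. For legal schedules this follows from (6), for their reversals from Lemma 3.1, and for all others from Lemma 3.5. In particular, $y_n$ never vanishes.

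With a probability $q>0$ that does not depend on $\Lambda$, the updates up to time $T$ are exactly $t_1=1$ and $t_2=2$. The gain is then $c^2-100(1-c)\Lambda$. Therefore
$$E\log|y_T|\ \ge\ ET\cdot\log(|a|c\mu)+q\log\big|c^2-100(1-c)\Lambda\big| .$$
Choose an integer $\Lambda$ that is large enough for the lemmas and makes the right side positive. Lemma 2.1 b) applies. □

*Remark 3.7:* With one regime, C1) is a decidable condition on the roots, so two regimes is optimal. The proof also shows that mortality is undecidable for two rational companion matrices of fixed size, one of which is fixed. These matrices differ by rank one.

## IV. Stable Regimes of Order Four

Theorem 3.6 uses a very large order and very large coefficients. With more regimes, neither is needed. The idea is to make the term that punishes departures from the code large $p$-adically, but small as a real number.

*Theorem 4.1:* There is an absolute constant $r$ with the following property. From each instance one can compute a rational model (1) of order $4$, with $r$ stable regimes and a positive transition matrix, that is uniformly ergodic if the instance is solvable and explosive otherwise.

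*Proof:* *Step 1: Patterns.* Use the graph of Section III-B, and let $q_1,q_2,\dots$ be the vertices of a walk starting at the source. Give the vertices other than the sink distinct primes $s_q$.

Before the sink is reached, the *context* $\Pi$ at time $n\ge0$ is the list of the last four vertices, or of all of them if $n<4$. Put $s_\Pi=(s_{q_n},\dots,s_{q_{n-3}})'$, with missing entries equal to 1. The *base patterns* are:

- the vectors $s_\Pi$ with $\Pi$ nonempty;
- the vector $(1,0,0,0)'$;
- the vectors $(0,s_{q_n},s_{q_{n-1}},s_{q_{n-2}})'$ with $q_n$ the hub.

Let $H(t_1,t_2,t_3,t_4)=(t_1,t_1,t_2,t_3)$. The *patterns* are $s_\emptyset=(1,1,1,1)'$, the base patterns, and their images under $H$ and $H^2$. The first two entries of a base pattern differ. By this and unique factorization, no $s_\Pi$ is proportional to a different pattern.

Choose integer row vectors $\ell_q\in\mathbb Z^3$ with first entries $s_q$ such that any three are independent. For each four-vertex context $\Pi$, require also that the column space of the matrix with rows $\ell_{q_n},\dots,\ell_{q_{n-3}}$ contain no pattern except its first column $s_\Pi$. These requirements say that finitely many nonzero polynomials do not vanish, so they can be met.

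The $3\times3$ minors of that matrix define an integer linear form $\bar C_\Pi$ that vanishes at $s_\Pi$ and at no other pattern. For shorter contexts, choose any integer form with this property. Choose also an integer form $\bar C$ that vanishes at no pattern. Fix a prime $p$ dividing none of the $s_q$, the minors, or the nonzero values of these forms on patterns. Encode the instance with this $p$.

*Step 2: Regimes.* Let $R$ be the ring of rationals with denominator prime to $p$. Each residue class of $R$ modulo $p$ is dense in $\mathbb R$. Take $a,\theta,\eta\in R$, all congruent to 1, with $-1<a<-0.8$.

The *intended* trajectory of a walk is $y_n=\theta^n\ell_{q_n}x_{w_n}$ for $n\geq1$, where $w_n$ lists the loops entered so far. At the sink it is $y_n=\theta^nF(w_n)$. By (3), an intended window with context $\Pi$ is congruent to $s_\Pi$.

For a four-vertex context, the intended window is $\theta^nM_\Pi x_{w_n}$. Here $M_\Pi$ is a matrix over $R$ that depends only on $\Pi$ and is congruent to the matrix of Step 1. Its minors give a form $C_\Pi\equiv\bar C_\Pi$ that vanishes on these windows. Its first three rows are invertible over $R$. So, for each possible next vertex $q$, the next intended value is a form $L_{\Pi,q}$ over $R$ in the window, with coefficients $O(\theta)$.

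A shorter context has a single intended window, whose first entry is a unit of $R$. Adjusting the first coefficient of $\bar C_\Pi$ gives $C_\Pi$, and a multiple of the first coordinate gives $L_{\Pi,q}$, with the same properties.

The regimes are as follows.

- Regime 1 is the AR(1) with coefficient $a$.
- Regime 2 has $pb_2\equiv\bar C$. It is chosen so close to $(4|a|,-6a^2,4|a|^3,-a^4)'$ that it is stable and the numbers $b_{2,i}/|a|^i$ are within $0.1$ of $4,-6,4,-1$. This is possible because that vector has all its characteristic roots equal to $|a|$.
- Each pair $(\Pi,q)$ gives the regime $L_{\Pi,q}+(\eta/p)C_\Pi$. Taking first $\theta$ and then $\eta$ small makes the absolute sum of its coefficients less than 1, so it is stable.

*Step 3: Zeros.* A solution $w$ gives $y_n=0$ along its walk, and Lemma 2.1 a) applies for any positive $A$.

Suppose there is no solution. We show by induction that $y_n\ne0$ and that, up to a nonzero factor, the window has one of two types. Either it is an intended window with a context, or it is a vector over $R$ congruent to a pattern other than the $s_\Pi$.

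Regime 1 preserves $y_n\ne0$ and fixes the initial window up to a factor. Otherwise it applies $H$ to the pattern, and its third consecutive use gives a multiple of the initial window.

Regime $(\Pi,q)$, applied to an intended window with context $\Pi$, continues the intended trajectory. At the sink this gives a nonzero value and a base pattern.

In every remaining case, the form that is divided by $p$ takes a unit value on the window. The new entry is then a unit divided by $p$. So it is nonzero, and the new pattern is $(1,0,0,0)'$. This completes the induction.

*Step 4: Growth.* Let $A_0$ move from state 1 to states 1 and 2 with probability $1/2$ each, and from every other state to state 1. Put $\hat y_n=y_n/|a|^n$.

Under $A_0$, regime 1 changes the sign of $\hat y$, and regime 2 is used only when $\hat y_{n-1}=-\hat y_{n-2}$. By induction, $|\hat y_n|$ is nondecreasing, and each use of regime 2 multiplies it by at least $4+6-4-1-0.4>4$. Regime 2 has frequency $1/3$. The growth rate of $|y_n|$ is thus at least $\log0.8+\frac13\log4>0.2$. Since $T\ge3$, we get $E\log|y_T|>0.6$ under $A_0$.

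Let $A$ be the mixture of $A_0$ and the uniform transition matrix, with weight $\epsilon\le1/2$ on the latter. The tails of $T$ are exponential uniformly in $\epsilon$. The laws of $X_1,\dots,X_n$ under $A$ and $A_0$ differ by at most $n\epsilon$ in total variation. Using (2), we can therefore compute a rational $\epsilon>0$ for which $E\log|y_T|>0$ whenever the instance is unsolvable. Lemma 2.1 b) applies. □

## V. Consequences for Recursive Estimation

An undecidable hypothesis could merely be an artifact of the analysis. We now show that the conclusion of [1] is undecidable as well. Put
$$\psi(v)=(1-|v|)^+,\qquad\chi(v)=\min\{1,(|v|-1)^+\},$$
and consider
$$Y_n=\varphi\,\psi(V_{n-1})+\chi(V_{n-1})\,b_{X_n}'V_{n-1}+e_n . \tag{12}$$
Only $\varphi\in[-1,1]$ is unknown, and the initial law does not depend on it. The regression functions are Lipschitz, and they agree with those of (1) for $|v|\ge2$.

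When $|V_{n-1}|<1$, the conditional density of $Y_n$ is the same in all regimes. When $|V_{n-1}|\ge1$, it does not involve $\varphi$. The prediction filter is therefore free of $\varphi$, and its derivative, started at zero, stays zero. With $\psi_n=\psi(V_{n-1})$, the RMLE algorithm of [1] becomes
$$\varphi_{n+1}=\operatorname{proj}_{[-1,1]}\big(\varphi_n+\varepsilon_n\psi_n(Y_n-\varphi_n\psi_n)\big). \tag{13}$$
We take $\varepsilon_n=n^{-\nu}$ with $1/2<\nu\le1$.

In the ergodic case, the Fisher information per observation is the stationary mean $I=E\psi_n^2$. The optimal covariance in [1, Theorem 4.4] then equals $1/I$.

*Theorem 5.1:* Form (12) from a model constructed in Theorem 3.6 or Theorem 4.1.

a) If the instance is solvable, then for every true value $\varphi^*$ the chain is uniformly ergodic, $I>0$, and $\varphi_n\to\varphi^*$ w.p. 1.

b) If it is unsolvable, the laws of the whole sequence $\{(X_n,Y_n)\}$ under different values of $\varphi$ are mutually absolutely continuous. No estimator is consistent at two values of $\varphi$, even if the regimes are observed.

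*Proof:* a) Model (12) is a bounded perturbation of (1), so Lemma 2.1 a) applies. The stationary density of $V_n$ is positive, so $I>0$. Since projection is nonexpansive,
$$E\big[(\varphi_{n+1}-\varphi^*)^2\mid X_k,Y_k,\ k<n\big]\le(1-\varepsilon_n\psi_n^2)(\varphi_n-\varphi^*)^2+\varepsilon_n^2 .$$
By supermartingale convergence, $(\varphi_n-\varphi^*)^2$ converges and $\sum\varepsilon_n\psi_n^2(\varphi_n-\varphi^*)^2<\infty$ w.p. 1. The averages of $\psi_n^2$ tend to $I>0$, so Kronecker's lemma forces $\sum\varepsilon_n\psi_n^2=\infty$. The limit is therefore zero.

b) Let $D=\{|v|\le2\}$. The linear model is explosive, and its $V_n$ has a density for $n\ge d$. Hence there are a regime and a bounded set of windows of positive Lebesgue measure from which the linear model avoids $D$ forever with probability bounded below. The same is true of (12), which agrees with (1) outside $D$.

From $D$, model (12) reaches that regime and set in $d$ steps with probability bounded below. So there is $q>0$ such that each visit to $D$ is, with conditional probability at least $q$, followed by no visit $d$ or more steps later. From every initial state,
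$$E\,\#\{n:V_n\in D\}\le d/q . \tag{14}$$

The likelihood ratio between two values of $\varphi$ changes only when $\psi_n\ne0$. By (14), it is eventually constant, with a finite positive limit, under both laws. The laws are therefore equivalent, and no estimator can converge in probability to different constants under them. □

*Theorem 5.2:* Fix $d$, $A$, and $a$ as in Theorem 3.6, and let $\varphi^*=0$. For every computable function $f:\mathbb N\to\{1,2,\dots\}$, there is a rational $b_2$, of binary description length $\ell$, for which (12) is uniformly ergodic and
$$f(\ell)<1/I<\infty .$$

*Proof:* Define
$$M_n=\max_i\ \sup_{|v|\le1}\ E\Big[\sum_{k=0}^{n-1}\psi(V_k)^2\ \Big|\ X_0=i,\ V_0=v\Big].$$
For each regime sequence, the sum is a bounded Lipschitz function of $v$ and the noises, with computable constants. Hence $M_n$ can be computed to any accuracy.

Starting from stationarity and stopping at the first entrance to the unit cube gives $nI\le M_n$ for solvable instances. For unsolvable instances, $M_n$ is bounded, by (14).

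Suppose the theorem fails for some $f$. Then $I\ge1/f(\ell)$ for every solvable instance. Consequently, an instance is unsolvable if and only if $M_n<n/f(\ell)$ for some $n$. Searching in parallel for such an $n$ and for a solution $w$ would decide solvability, a contradiction. □

## VI. Conclusion and Extensions

The ergodicity condition of [1] admits no exact algorithmic test, already for scalar linear models with two regimes. Every decidable sufficient condition for it rejects some uniformly ergodic model. In the nonlinear class (12), consistency is undecidable too, and the optimal variance has no computable bound.

These results concern ergodicity itself. Our ergodic models rely on exact cancellation along rare regime sequences, and we claim no moment bounds for them. Mean-square stability remains decidable [5].

We have not tried to minimize the order in Theorem 3.6 or the number of regimes in Theorem 4.1. Three cases remain unsettled by our arguments: orders two and three, two regimes that are both stable, and models in which all companion matrices are invertible.

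## References

[1] V. Krishnamurthy and G. G. Yin, "Recursive algorithms for estimation of hidden Markov models and autoregressive models with Markov regime," *IEEE Trans. Inform. Theory*, vol. 48, pp. 458–476, 2002.

[2] J.-F. Yao and J.-G. Attali, "On stability of nonlinear AR processes with Markov switching," *Adv. Appl. Probab.*, vol. 32, pp. 394–407, 2000.

[3] A. Brandt, "The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients," *Adv. Appl. Probab.*, vol. 18, pp. 211–220, 1986.

[4] P. Bougerol and N. Picard, "Strict stationarity of generalized autoregressive processes," *Ann. Probab.*, vol. 20, pp. 1714–1730, 1992.

[5] C. Francq and J.-M. Zakoïan, "Stationarity of multivariate Markov-switching ARMA models," *J. Econometrics*, vol. 102, pp. 339–364, 2001.

[6] M. S. Paterson, "Unsolvability in $3\times3$ matrices," *Stud. Appl. Math.*, vol. 49, pp. 105–107, 1970.

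[7] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Math. Control Signals Syst.*, vol. 10, pp. 31–40, 1997.

[8] J. Cassaigne, V. Halava, T. Harju, and F. Nicolas, "Tighter undecidability bounds for matrix mortality, zero-in-the-corner problems, and more," arXiv:1404.0644, 2014.

[9] T. Quartz, I. O. Shevchenko, H. De Sterck, and J. Liu, "Mortality is undecidable for $2\times2$ integer matrices," arXiv:2611.06562, 2026.

[10] M. Hirvensalo, A. Kawamura, I. Potapov, and T. Yuyama, "Reachability in linear recurrence automata," in *Proc. Int. Conf. Reachability Problems*, 2024.

[11] B. Baeumer and C. Kresin, "Undecidability of stationarity for signed ReLU Hawkes processes," arXiv:2612.04766, 2026.

[12] Y. Matiyasevich and G. Sénizergues, "Decision problems for semi-Thue systems with a few rules," *Theoret. Comput. Sci.*, vol. 330, pp. 145–169, 2005.

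[13] G. Rote, "Probabilistic finite automaton emptiness is undecidable for a fixed automaton," arXiv:2412.05198, 2024.

[14] P. Turakainen, "Generalized automata and stochastic languages," *Proc. Amer. Math. Soc.*, vol. 21, pp. 303–309, 1969.
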